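# Deterministic Bounds of Arbitrary Precision for the Likelihood of a Preference DAG with Small Ancestor Sets

Claude

*Autonomous unpublished manuscript*

We study the probability that a multinomial logit (MNL) ranking of $n$ products is consistent with a directed acyclic graph (DAG) of preferences. Jagabathula, Mitrofanov and Vulcano gave lower and upper bounds for this likelihood, and proved them asymptotically tight when the weights fall by a factor $o(n^{-2})$ along every edge. We give bounds whose precision needs no assumption on the weights. If every product has at most $d$ ancestors, a deterministic algorithm returns bounds within a factor $1+\varepsilon$ of each other in time $\exp\big((d\log(2n/\varepsilon))^{O(1)}\big)$ times a polynomial in the input length. This is quasi-polynomial for polylogarithmic $d$, however many descendants a product has. Exact computation is #P-hard already for $d=3$. The same guarantee holds for purchase probabilities from any offer set.

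*Key words:* choice models, multinomial logit, partial orders, linear extensions, deterministic approximate counting

## 1. Introduction

Purchase records reveal only part of a customer's preferences. Jagabathula and Vulcano (2018) and Jagabathula, Mitrofanov and Vulcano (2022), henceforth JMV, represent this part by a DAG $D$. The customer draws a full ranking from an MNL model, conditioned on agreeing with $D$. Estimating the model and predicting purchases both require the probability $\lambda(D)$ of that agreement, which is #P-hard to compute.

JMV enclose $\lambda(D)$ between a product formula $\tilde\lambda(D)$ and the likelihood of a spanning forest $\bar D$. Their Propositions 1–3 state that

$$
\tilde\lambda(D)\le\lambda(D)\le\lambda(\bar D)\le(1+\ell\Delta)^p\,\tilde\lambda(D).\tag{1}
$$

Here $\ell$ is the size of the largest reachability set, $\Delta$ is the largest ratio of the weight of a proper descendant to that of its ancestor, and $p$ counts the nodes that can reach a node with several parents. The gap is guaranteed to vanish when $\Delta=o(n^{-2})$.

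With comparable weights, the gap can be exponential even on simple graphs. For $n/3$ disjoint copies of two products above a third, all of equal weight, the first three terms of (1) are $4^{-n/3}$, $3^{-n/3}$ and $2^{-n/3}$.

### 1.1. Summary of results

Let $d$ be the largest number of ancestors of a node, counting the node itself. Our main result, Proposition 1, replaces the factor $(1+\ell\Delta)^p$ by $1+\varepsilon$ for all positive weights. The algorithm is deterministic, and it runs in quasi-polynomial time when $d$ is polylogarithmic in $n$. It places no restriction on $\ell$, $\Delta$ or $p$.

Recording a purchase at most doubles $d$, so the guarantee extends to purchase probabilities. With equal weights, we obtain a deterministic quasi-polynomial approximation scheme for counting linear extensions of posets in which each element lies below only polylogarithmically many others. This class includes the incidence posets of all graphs.

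For large $d$ the algorithm is not efficient. For that case we record a weaker bound, computable in polynomial time on every DAG, which reduces the factor in (1) to $\min\{e,1+\ell\Delta\}^p$.

### 1.2. Related literature

With equal weights, $n!\,\lambda(D)$ counts linear extensions, and the lower bound in (1) is the inequality of Björner and Wachs (1989). Exact counting is #P-complete (Brightwell and Winkler 1991), even for incidence posets (Dittmer and Pak 2020). For any weights, $\lambda(D)$ is an explicit multiple of the volume of a polytope. Randomized polynomial-time approximation therefore follows from Dyer, Frieze and Kannan (1991). Our concern, as in (1), is with bounds that hold with certainty.

Deterministic results are much weaker. The entropy bounds of Kahn and Kim (1995) estimate the number of linear extensions within a factor $e^n$. Tandon (2026a) approximates the volume of an explicit polytope within $e^{O(n)}$ in quasi-polynomial time, and Tandon (2026b) counts linear extensions exactly in time $2^{O(n(\log\log n)^2/\sqrt{\log n})}$.

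The closest results with relative error $\varepsilon$ are those of Gamarnik and Smedira (2023) and Bencs and Regts (2024). They treat a truncation of the relaxed independent set polytope of a bounded-degree graph. For a bipartite graph, the untruncated volume is the equal-weight likelihood of a two-level DAG. We need no truncation, and we allow more levels, arbitrary weights and unbounded out-degree.

Our algorithm belongs to the correlation decay method (Weitz 2006, Gamarnik and Katz 2012). Chen et al. (2024) derived deterministic counting from a bound on the total effect of fixing a variable, for bounded degree and a fixed number of spins. Yin and Zhang (2026) removed degree restrictions for several spin systems. We also use a bound on total effect, which we obtain by an integration by parts of the kind known in physics as a virial identity. The other standard tools are the FKG inequality and the coupling of Holley (1974).

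## 2. Choice model description

Let $\mathcal N$ be a set of $n$ products with rational weights $v_a>0$, and write $v(U)=\sum_{a\in U}v_a$. The MNL, or Plackett–Luce, model builds a ranking from the top, choosing each remaining product with probability proportional to its weight. An edge $(a,b)$ of $D$ means that $a$ is preferred to $b$. The likelihood $\lambda(D)$ is the probability that the ranking respects all edges.

We keep the notation of JMV. The set $\Psi(a)$ contains the nodes reachable from $a$, and $\Theta(a)$ contains the nodes from which $a$ is reachable. Both include $a$. Thus

$$
\ell=\max_a|\Psi(a)|,\qquad d=\max_a|\Theta(a)|,\qquad \tilde\lambda(D)=\prod_a\frac{v_a}{v(\Psi(a))}.
$$

A *spanning forest* $\bar D$ keeps one incoming edge of each node that has any. It satisfies $\lambda(\bar D)=\tilde\lambda(\bar D)$ (Jagabathula and Vulcano 2018).

For an offer set $S$ and $a\in S$, let $C(a,S)$ be the star with an edge from $a$ to every other member of $S$. The purchase probability $f(a,S,D)$ is zero if another member of $S$ is an ancestor of $a$. Otherwise the union $D\uplus C(a,S)$ is acyclic, and

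$$
f(a,S,D)=\frac{\lambda(D\uplus C(a,S))}{\lambda(D)}.\tag{2}
$$

## 3. Theoretical analysis

We state the results here and prove them in the Appendix.

### 3.1. Bounds for the likelihood of a DAG

**Proposition 1.** *Let $D$ be a DAG whose ancestor sets have size at most $d$. For any positive rational weights and any rational $\varepsilon\in(0,1]$, a deterministic algorithm computes numbers $\lambda^-$ and $\lambda^+$ with*

$$
\lambda^-\le\lambda(D)\le\lambda^+\le(1+\varepsilon)\lambda^-.
$$

*Its running time is $\exp\big(O(d^{11}\log^9(2n/\varepsilon))\big)$ times a polynomial in the input length.*

We outline the argument. View the ranking as the order of exponential arrival times, measured on a logarithmic scale. Fixing the times of a node and all its ancestors imposes only lower limits on the other times. This gives a recursion that removes at most $d$ nodes per step.

Cutting the recursion off biases the times upward. We measure this bias by the smallest $\eta$ such that tilting the true density by $\exp(\eta\sum_a z_a)$, where $z_a$ is the log-time of $a$, biases them at least as much. No step increases $\eta$. A step shrinks $\eta$ by a definite factor if few descendants of the removed nodes arrive early enough to press against them.

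Because a node can have many descendants, this last condition can fail. The key estimate is that removing $j$ nodes lowers the sum of all other expected log-times by only $O(j\log(2n/\varepsilon))$. Each node has at most $d$ ancestors, so its displacement is charged to at most $d$ removed nodes. It follows that at least half of the steps on every branch shrink the bias.

**Corollary 1.** *Suppose that every element of an $n$-element poset has fewer than $d$ elements above it, or that every element has fewer than $d$ elements below it. Then the number of linear extensions can be approximated deterministically within a factor $1+\varepsilon$ in the time of Proposition 1. For incidence posets of graphs one may take $d=3$.*

The next bound needs no assumption on $d$. It adapts the entropy argument of Kahn and Kim (1995) to MNL weights. Give each spanning forest the vector $w$ in which $w_a$ is the total weight of the subtree rooted at $a$. Let $\mathcal H$ be the convex hull of these vectors, and put $\lambda^*=\min_{w\in\mathcal H}\prod_a v_a/w_a$.

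**Proposition 2.** *For every DAG, all positive weights and every spanning forest $\bar D$,*

$$
\max\{\tilde\lambda(D),\,e^{-p}\lambda^*\}\le\lambda(D)\le\lambda^*\le\lambda(\bar D).
$$

*The number $\lambda^*$ can be computed to any given number of significant bits in polynomial time.*

### 3.2. Bounds for the purchase probability

Proposition 4 of JMV encloses $f(a,S,D)$ within a factor $(1+\ell\Delta)^{2p}$, with the parameters evaluated on the merged DAG. Those parameters can grow with the offer set. The ancestor bound at most doubles.

**Corollary 2.** *Under the assumptions of Proposition 1, and within the same time bound, one can compute $f^-\le f(a,S,D)\le f^+\le(1+\varepsilon)f^-$ for any offer set $S$ and any $a\in S$.*

## 4. Conclusions and future work

When ancestor sets have polylogarithmic size, likelihoods and purchase probabilities admit deterministic bounds of arbitrary precision in quasi-polynomial time, whatever the weights. The exponents are large, and we make no claim of practical speed. We do not obtain polynomial time for fixed $d$, or an efficient deterministic scheme for all DAGs. Both are natural next questions.

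# Appendix

## A1. Preliminaries on DAGs

A set $U\subseteq\mathcal N$ is *closed* if $\Psi(a)\subseteq U$ for all $a\in U$. A *root* of $U$ is a node with no parent in $U$. A vector indexed by a set of nodes is *ordered* if $x_a\le x_b$ for every edge $(a,b)$ within that set. For closed $U$, put

$$
Z(U)=\int_{x\ge0\text{ ordered}}\exp\Big(-\sum_{a\in U}v_ax_a\Big)\,dx,\qquad Z(\emptyset)=1.
$$

Sorting independent exponential variables of rates $v_a$ produces an MNL ranking, so $\lambda(D)=Z(\mathcal N)\prod_av_a$. Let $\mu_U$ be the law obtained by normalizing the integrand, let $X\sim\mu_U$, and write $z_a=\log X_a$. For a root $a$, define $h_a(U)=Z(U\setminus a)/Z(U)$.

We use the FKG inequality in the following form (Karlin and Rinott 1980). If a density on $\mathbb R^U$, or a mass function on a grid, satisfies $\varphi(x\vee y)\varphi(x\wedge y)\ge\varphi(x)\varphi(y)$, then nondecreasing functions have nonnegative covariance. The hypothesis holds for any product of one-variable factors restricted to ordered vectors. There are two consequences for such laws.

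**(M1)** Reweighting by a nondecreasing function makes the law stochastically larger. Reweighting by a nonincreasing function makes it smaller.

**(M2)** If $U'\subseteq U$ is closed, the marginal on $U'$ dominates the law obtained by deleting $U\setminus U'$. Indeed, all edges between the two parts enter $U'$, so integrating out $U\setminus U'$ leaves a nondecreasing factor.

**Lemma A1.** *The following hold under $\mu_U$.*

1. *$\min_aX_a$ is exponential with rate $v(U)$.*
2. *For each $c$, the variable $v_cX_c$ is dominated by a $\mathrm{Gamma}(d,1)$ variable. Also, $\mu_U(z_c\le t+s)\le e^{ds}\mu_U(z_c\le t)$ for $s\ge0$.*
3. *For a root $a$, the density of $X_a$ is nonincreasing and equals $h_a(U)$ at zero. The sum of $h_a(U)$ over the roots is $v(U)$.*
4. *For a root $a$, the marginal on $U\setminus a$ is at most $v(U)/v_a$ times $\mu_{U\setminus a}$.*

*Proof.* Part 1 follows by translating all coordinates equally.

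For part 2, fix $x_c=x$ and substitute $x_b=xy_b$ for the other ancestors of $c$ in $U$. The density of $X_c$ becomes $x^{j-1}e^{-v_cx}\chi(x)$, where $j=|\Theta(c)\cap U|\le d$. The function $\chi$ is nonincreasing, because increasing $x$ decreases the ancestors' exponential factors and raises the lower limits on all other nodes. The first claim follows by comparing likelihood ratios, and the second by rescaling $x$.

For a root, $j=1$, and setting $x_a=0$ removes its constraints. Conditioning on the top-ranked product gives $v(U)Z(U)=\sum_aZ(U\setminus a)$, summed over roots. This proves part 3. Integrating out $x_a$ leaves a factor at most $1/v_a$, so the density ratio in part 4 is at most $h_a(U)/v_a$. □

## A2. Technical results

### A2.1. Integration by parts

Fix $W>1$. A *system* consists of a closed set $U$, floors and ceilings $-W\le r_a<\beta_a\le-1$, and tilts $\theta_a\ge0$. Its law has density proportional to

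$$
\varphi(z)=\prod_{a\in U}\exp\big((1+\theta_a)z_a-v_ae^{z_a}\big)
$$

on the polytope $\mathcal K$ of ordered vectors with $r\le z\le\beta$. In all our uses, $\mathcal K$ has nonempty interior. With zero tilts, the law is $\mu_U$ conditioned on the box. By (M1), raising floors or tilts makes the law larger.

Let $\gamma_a$ and $\gamma_a^+$ be the one-sided densities of $z_a$ at $r_a$ and $\beta_a$. They equal the normalized integrals of $\varphi$ over the corresponding faces. In particular, $\gamma_a=-\partial_{r_a}\log\int_{\mathcal K}\varphi$, as a right derivative.

**Lemma A2.**

1. *Let $U'\subseteq U$ be closed, and let the tilts vanish on $A=U\setminus U'$. If $\mathbb E'$ refers to the system with $A$ deleted, then*
$$\sum_{b\in U'}(\mathbb Ez_b-\mathbb E'z_b)\le W\sum_{a\in A}(1+\gamma_a).$$
2. *If $\mathbb E'$ instead refers to a system obtained by lowering the floors on a set $Q$, then*
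$$\sum_{b\in U}(\mathbb Ez_b-\mathbb E'z_b)\le W\sum_{c\in Q}\gamma_c.$$
3. *If $\beta$ is ordered, then*
$$\gamma_a\le\Big(\frac1{\beta_a-r_a}+\max_cv_ce^{\beta_c}\Big)\sum_{c\in\Psi(a)}\Pr(z_c\le\beta_a).$$

*Proof.* Apply the divergence theorem to the field $-z\varphi(z)$. It is tangent to every face $z_a=z_b$, so only floors and ceilings contribute boundary terms. We obtain $\sum_bJ_b=0$, where

$$
J_b=\mathbb E\big[1+(1+\theta_b)z_b-v_bz_be^{z_b}\big]+|\beta_b|\gamma_b^+-|r_b|\gamma_b.
$$

The same identity holds for the primed system.

In parts 1 and 2, each common coordinate is stochastically larger in the unprimed system. The function $-ze^z$ increases on $(-\infty,-1]$. Hence the expectation in $J_b$ exceeds its primed counterpart by at least $\mathbb Ez_b-\mathbb E'z_b$. The ceiling density is at least the primed one. If the two floors agree, the floor density is at most the primed one. For such nodes,

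$$
J_b-J_b'\ge\mathbb Ez_b-\mathbb E'z_b.
$$

Part 1 follows by summing, because $J_a\ge-W-W\gamma_a$ for $a\in A$. In part 2, the last display holds for $c\in Q$ after subtracting $W\gamma_c$ from its right side, and we sum again.

For part 3, use the field $\xi\varphi$, where $\xi_c=(\beta_a-z_c)_+/(\beta_a-r_a)$ for $c\in\Psi(a)$ and $\xi_c=0$ otherwise. On $\mathcal K$ we have $0\le\xi_c\le1$. The field is tangent to the ceilings and to the faces of edges within $\Psi(a)$. It points weakly inward on every other face, and $\xi_a=1$ on the floor of $a$. Therefore

$$
\gamma_a\le\sum_{c\in\Psi(a)}\mathbb E\big[-\partial_c\xi_c+\xi_c(v_ce^{z_c}-1-\theta_c)\big].
$$

The integrand of each term vanishes when $z_c>\beta_a$. Otherwise it is at most the stated constant. □

### A2.2. Parameters and ceilings

Put $\varepsilon_0=\varepsilon/(100n)$ and $L=\log(2n/\varepsilon)$. Until Section A2.5 we assume

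$$
v_{\max}/v_{\min}\le2nd/\varepsilon_0.\tag{3}
$$

Set $\rho=v(\mathcal N)/v_{\min}$, $\tau=\varepsilon_0/(4n\rho)$ and $B=2d+2\lceil\log_2(n/\tau)\rceil$. Rescale the weights so that $v_{\min}=110B$. This multiplies each $h_a$ by a known factor. Define

$$
\begin{gathered}
W=\lceil\log_2(v(\mathcal N)/\tau)\rceil,\qquad g=d^{-2},\qquad M=d^2W^2+2,\qquad M_1=300(M+2),\\
\kappa=2d^2+41B,\qquad F=5\kappa dM_1,\qquad K=64WF^2,\\
\Gamma=140nd^2BW,\qquad \eta_0=n(\kappa n+2\Gamma).
\end{gathered}
$$

Let $k$ be the least integer such that $\eta_*:=\eta_0(1-1/K)^k\le\varepsilon_0/(2nW)$. Put $\iota=\eta_*/(256F)$. Let $\delta$ be the largest number of the form $g2^{-j}$, with $j$ an integer, such that $\Gamma(1+\eta_0)\delta\le\iota$. The *grid* is $\delta\mathbb Z$. These choices give

$$
W=O(L),\qquad \log(1/\delta)=O(L),\qquad k=O(d^{10}L^8).\tag{4}
$$

By Lemma A1, every closed $U$ satisfies

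$$
\mu_U\big(\min_az_a<-W\big)\le\tau,\qquad \mu_U(v_cX_c>B)\le2^de^{-B/2}\le\tau/n.\tag{5}
$$

The algorithm builds the DAG in stages, adding one root at a time. Fix a stage that passes from a closed set $U_0$ to the closed set $G=U_0\cup\{a_0\}$. Assume that the preceding stage has supplied numbers $\Phi_c(t)\in[0,1]$ with

$$
|\Phi_c(t)-\mu_{U_0}(z_c\le t)|\le1/n\tag{6}
$$

for all $c\in U_0$ and all grid points $t\in[-W,-4]$. This is vacuous when $U_0=\emptyset$. The stage will estimate $h_{a_0}(G)$ and establish (6) for $G$.

For $c\in G$, choose a grid point $u_c$ with $B\le v_ce^{u_c}\le2B$. Then $u_c\in[-W,-4]$. For $b\in G$, let $t_b$ be the least grid point $t\ge-W$ at which

$$
t=\min_{c\in\Psi(b)}u_c\qquad\text{or}\qquad\sum_{c\in\Psi(b)\cap U_0}\Phi_c(t)\ge M.
$$

The ceilings for this stage are

$$
\beta_b=t_b+2/d+g|\Theta(b)|.
$$

They lie on the grid and satisfy $-W+g\le\beta_b\le-1$ and $v_be^{\beta_b}\le41B$. The vector $(t_b)$ is ordered, so $\beta_a\le\beta_b-g$ on every edge $(a,b)$. For closed $U\subseteq G$, let $P_U$ be the law of the system with these ceilings, floors $-W$ and zero tilts.

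**Lemma A3.** *Under each of $\mu_G$ and $\mu_{U_0}$, with probability at least $1-\varepsilon_0$, every coordinate satisfies $-W\le z_b\le\beta_b-g$. Moreover,*

$$
\sum_{c\in\Psi(b)}P_G(z_c\le\beta_b+1/d)\le M_1\qquad(b\in G).\tag{7}
$$

*Proof.* We first show that $\mu_G(z_b>t_b+2/d)\le3\rho\tau$. If $t_b=u_c$ for some $c\in\Psi(b)$, this follows from (5).

Otherwise let $Q=\Psi(b)\cap U_0$, and let $\nu$ be $\mu_{U_0}$ conditioned on $[-W,-1]^{U_0}$. By (5), these two laws are within $2\tau$ in total variation. Hence (6) gives $\sum_{c\in Q}\nu(z_c\le t_b)\ge d^2W^2$.

Raise the floors of $\nu$ on $Q$ to $y\in[t_b+1/d,t_b+2/d]$. No expectation decreases, and that of $z_c$ increases by at least $\nu(z_c\le t_b)/d$ for $c\in Q$. By Lemma A2(2), the floor densities of the raised system satisfy

$$
-\frac{\mathrm d}{\mathrm dy}\log\nu\big(\min_Qz\ge y\big)=\sum_{c\in Q}\gamma_c\ge dW.
$$

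Integrating gives $\nu(\min_Qz\ge t_b+2/d)\le e^{-W}\le\tau$. The same event has probability at most $3\tau$ under $\mu_{U_0}$, and at most $3\rho\tau$ under $\mu_G$ by Lemma A1(4). Since $z_b\le\min_Qz$, the tail bound follows. It passes to $\mu_{U_0}$ by (M2). A union bound with (5) proves the first assertion.

Next, $\sum_{c\in\Psi(b)\cap U_0}\mu_{U_0}(z_c\le t_b-\delta)\le M+1$. This follows from (6) and the minimality of $t_b$, or from (5) if $t_b=-W$. The threshold in (7) exceeds $t_b-\delta$ by at most $5/d$. Lemma A1(2), property (M2) and $P_G\le2\mu_G$ bound the sum in (7) by $2(1+e^5(M+1))\le M_1$. □

### A2.3. At least half of the steps are light

A *step* passes from a closed set $U\subseteq G$ to a closed proper subset $U'$, removing a set $A$ of at most $d$ nodes. Its *load* is

$$
\sum_{a\in A}\sum_{c\in\Psi(a)}P_U(z_c\le\beta_a).
$$

The step is *light* if its load is at most $4dM_1$.

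Consider any system on $U$ with ceilings $\beta$ and floors $r\le\beta-g/2$. It dominates $P_U$. Lemma A2(3) therefore gives

$$
\gamma_a\le\kappa n\ \text{ for all }a,\qquad\sum_{a\in A}(1+\gamma_a)\le F\ \text{ if the step is light}.\tag{8}
$$

**Lemma A4.** *In any sequence of consecutive steps starting from $G$, at least half are light.*

*Proof.* Suppose that $j\ge1$ steps remove a set $Y$, and put $U=G\setminus Y$. For $c\in U$, let $y_c\ge0$ be the mean of $z_c$ under $P_G$ minus its mean under $P_U$.

The floor densities of $P_G$ sum to at most twice the density of $\min_az_a$ at $-W$ under $\mu_G$. By Lemma A1(1), this sum is at most $2v(G)e^{-W}\le1$. Lemma A2(1) now yields

$$
\sum_{c\in U}y_c\le2W|Y|.
$$

Let $U_1$ be any of the intermediate sets. For $c\in U$ and any $t$,

$$
P_{U_1}(z_c\le t)\le P_U(z_c\le t)\le P_G(z_c\le t+1/d)+d\,y_c.
$$

The first inequality is (M2). The second holds because $y_c$ is the integral of the nonnegative difference of the two distribution functions, which we restrict to $[t,t+1/d]$.

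Sum these bounds with $t=\beta_a$ over $a\in Y$ and $c\in\Psi(a)\cap U$. For $c\in Y$, bound the probability by one. Each $c$ occurs for at most $d$ nodes $a$. By (7), the total load is at most

$$
(M_1+2d^2W+d)|Y|\le2M_1|Y|\le2dM_1j.
$$

At most $j/2$ steps can have load above $4dM_1$. □

### A2.4. The recursion

Write $I_\theta(U,r)=\int_{\mathcal K}\varphi$, with the ceilings $\beta$. For each grid point $t\in[-W,\beta_a]$, fix a rational number $\phi_a(t)$ within a factor $e^{\delta}$ of $\delta\exp(t-v_ae^t)$. The grid version of a system gives weight $\prod_a\phi_a(z_a)e^{\theta_az_a}$ to each grid point of $\mathcal K$. Let $\Sigma_\theta(U,r)$ be its total weight.

**Lemma A5.** *If $-W\le r\le\beta-g/2$ and all tilts lie in $[0,\bar\theta]$, then*

$$
|\log\Sigma_\theta(U,r)-\log I_\theta(U,r)|\le\Gamma(1+\bar\theta)\delta.
$$

*In particular, the difference is at most $\iota$ when $\bar\theta\le\eta_0$.*

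*Proof.* The polytope $\mathcal K$ contains the cube $\prod_a[\beta_a-g/2,\beta_a]$. Put $s=2\delta/g$, and dilate $\mathcal K$ about the center of this cube by the factors $1-s$ and $1+s$. By convexity, the union of the cubes of side $\delta$ centered at grid points of $\mathcal K$ lies between the two dilates.

On the larger dilate, each partial derivative of $\log\varphi$ has absolute value at most $b_0=51B(1+\bar\theta)$. Replacing the sum by the integral over the union of cubes changes its logarithm by at most $n\delta(1+b_0/2)$. Each dilation moves every coordinate by at most $sW$, so it changes the logarithm of the integral by at most $2ns+nb_0sW$. These errors sum to at most $\Gamma(1+\bar\theta)\delta$. □

A *query* $(U,r,c)$ consists of a closed set $U\subseteq G$, grid floors $-W\le r\le\beta-g$, and a node $c\in U$. Let $q_\eta(U,r,c)$ be the probability that $z_c=r_c$ in the grid system with all tilts equal to $\eta$. Then

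$$
1-q_\eta(U,r,c)=\frac{\Sigma_\eta(U,r+\delta e_c)}{\Sigma_\eta(U,r)}>0.
$$

The step of this query removes $A=\Theta(c)\cap U$ and leaves the closed set $U'=U\setminus A$. Let $\Omega$ be the set of ordered grid vectors on $A$ between $r$ and $\beta$. Fixing $x\in\Omega$ changes the floor of each $b\in U'$ to $r_b^x$, the maximum of $r_b$ and the values of its parents in $A$. The spacing of the ceilings ensures that $r^x\le\beta-g$.

With tilt $\alpha$ on $A$ and tilt $\eta$ on $U'$, the marginal on $A$ is

$$
\pi_{\alpha,\eta}(x)\propto\Sigma_\eta(U',r^x)\prod_{a\in A}\phi_a(x_a)e^{\alpha x_a}.
$$

Suppose that $x$ and $x+\delta e_a$ both lie in $\Omega$. Passing from one to the other raises some floors on $U'$ by $\delta$. Raising them one at a time gives

$$
R_\eta(x,a):=\frac{\Sigma_\eta(U',r^{x+\delta e_a})}{\Sigma_\eta(U',r^x)}=\prod_i\big(1-q_\eta(U',r^{(i)},c_i)\big).\tag{9}
$$

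The product involves at most $n$ queries, and these do not depend on $\eta$.

The ratio $R_\eta(x,a)$ is the probability, with floors $r^x$, that all children of $a$ in $U'$ exceed $x_a$. By (M1), it is nondecreasing in $\eta$ and in the coordinates of $x$ other than $x_a$.

For any positive function $\hat R$, consider the continuous-time Markov chain on $\Omega$ with rates

$$
x\to x+\delta e_a:\ \frac{\phi_a(x_a+\delta)}{\phi_a(x_a)}\hat R(x,a),\qquad\quad x+\delta e_a\to x:\ 1.
$$

It is irreducible, since any state can be raised to the ceilings by treating children before parents. Let $\hat\pi$ be its stationary law. By detailed balance, $\hat R=e^{\alpha\delta}R_\eta$ gives $\hat\pi=\pi_{\alpha,\eta}$.

**Lemma A6.** *If $R_0\le\hat R\le e^{\alpha\delta}R_\eta$, then $\pi_{0,0}\preceq\hat\pi\preceq\pi_{\alpha,\eta}$ in the stochastic order.*

*Proof.* This is Holley's coupling. For either comparison, put the lower chain at $x$ and the upper chain at $y\ge x$. The order can be broken only at a coordinate with $x_a=y_a$.

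If $x_a$ can rise, then so can $y_a$, and at no smaller rate. Indeed, $R_0(x,a)\le R_0(y,a)\le\hat R(y,a)$ in the first comparison, and $\hat R(x,a)\le e^{\alpha\delta}R_\eta(y,a)$ in the second. If $y_a$ can fall, then so can $x_a$, at the same rate. The chains can thus be coupled to stay ordered, and we let time tend to infinity. □

The next lemma shows that a light step reduces the bias. Let $E=\{x\in\Omega:x_c=r_c\}$, which is a decreasing event.

**Lemma A7.** *If the step is light, $\eta_*\le\eta\le\eta_0$ and $\eta'=(1-1/K)\eta$, then $\pi_{0,\eta}(E)\ge q_{\eta'}(U,r,c)$.*

*Proof.* We compare both sides with $\pi_{0,\eta'}(E)$.

**Claim 1:** $\pi_{0,\eta}(E)\ge e^{-\eta/(32F)}\pi_{0,\eta'}(E)$.

Put $T_\theta(x)=\Sigma_\theta(U',r^x)/\Sigma_\theta(U',r)$ and $N_\theta=\sum_xT_\theta(x)\prod_{a\in A}\phi_a(x_a)$. Since $T_\theta(x)$ is the probability of an increasing event, $T_\eta\ge T_{\eta'}$. Consequently

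$$
\pi_{0,\eta}(E)\ge(N_{\eta'}/N_\eta)\,\pi_{0,\eta'}(E).
$$

By Lemma A5, $N_\theta$ is within a factor $e^{2\iota}$ of $I_{(0,\theta)}(U,r)/I_\theta(U',r)$, where $(0,\theta)$ denotes tilt zero on $A$ and tilt $\theta$ on $U'$. The logarithmic derivative of this ratio in $\theta$ is the left side of Lemma A2(1). By (8), it is at most $WF$. Hence

$$
\log(N_\eta/N_{\eta'})\le WF\eta/K+4\iota\le\eta/(32F).
$$

**Claim 2:** $q_{\eta'}(U,r,c)\le e^{-\eta'/(16F)}\pi_{0,\eta'}(E)$.

Choose a grid number $y\in[1/(8F),1/(4F)]$, and note that $y\le g/2$. By (8), raising the floor of $c$ by $y$ multiplies $I_{(0,\eta')}(U,r)$ by at least $e^{-Fy}$. Lemma A5 gives

$$
\pi_{0,\eta'}(x_c\ge r_c+y)\ge e^{-1/4-2\iota}\ge1/2.
$$

Thus $x_c-r_c$ has mean at least $1/(16F)$ under $\pi_{0,\eta'}$. Adding the tilt $\eta'$ at $c$ divides the probability of $E$ by the mean of $e^{\eta'(x_c-r_c)}$. By Jensen's inequality, this mean is at least $e^{\eta'/(16F)}$. Adding the tilts on the rest of $A$ can only reduce the probability further.

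The lemma follows from the two claims, because $\eta'\ge\eta/2$. □

**The procedure.** Start at depth zero with a query $(G,-W,c)$. At a depth below $2k$, answer the queries in (9) recursively, and substitute the answers into the product to obtain $\hat R$. At depth $2k$, take $\hat R=1$. In both cases, solve for $\hat\pi$ and return $\hat q=\hat\pi(E)$. Tilts and loads are used only in the analysis.

**Lemma A8.** *At depth zero, every decreasing event $E'\subseteq\Omega$ satisfies*

$$
e^{-\varepsilon_0}\pi_{0,0}(E')\le\hat\pi(E')\le\pi_{0,0}(E').
$$

*Proof.* Put $\eta(i)=\eta_0(1-1/K)^{\max\{k-i,0\}}$. We show by downward induction on the depth that a call preceded by $i$ light steps on its branch returns

$$
q_{\eta(i)}\le\hat q\le q_0.\tag{10}
$$

Since $q_0<1$, this also shows that all rates used by the procedure are positive.

At depth $2k$, Lemma A4 gives $i\ge k$. By (8) and Lemma A5, each factor in $R_0$ is at least $\exp(-(\kappa n+2\Gamma)\delta)$. Hence

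$$
R_0\le1\le e^{\eta_0\delta}R_0\le e^{\eta_0\delta}R_{\eta_0},
$$

and Lemma A6 gives (10).

At a smaller depth, the recursive calls are preceded by $i'$ light steps, where $i'=i+1$ if the current step is light and $i'=i$ otherwise. By induction, $R_0\le\hat R\le R_{\eta(i')}$. Lemma A6 yields $\pi_{0,\eta(i')}(E)\le\hat q\le q_0$. If $\eta(i')=\eta(i)$, then (M1) gives (10). Otherwise the step is light, and Lemma A7 gives (10).

At depth zero, $\eta(i')\le2\eta_*$, so $\pi_{0,0}\preceq\hat\pi\preceq\pi_{0,2\eta_*}$. A tilt of $2\eta_*$ changes any probability by a factor of at most $e^{2\eta_*nW}\le e^{\varepsilon_0}$. □

### A2.5. Proofs of the results in Section 3

**Proof of Proposition 1.** First assume (3). Complete the current stage by running the procedure for every $c\in G$.

Set $\Phi_c(t)=\hat\pi(x_c<t)$ if $t\le\beta_c-g$, and $\Phi_c(t)=1$ otherwise. In the first case, Lemma A5 shows that $\pi_{0,0}(x_c\ge t)$ is within a factor $e^{2\iota}$ of $P_G(z_c\ge t)$. Lemmas A3 and A8 then give

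$$
|\Phi_c(t)-\mu_G(z_c\le t)|\le5\varepsilon_0\le1/n.
$$

In the second case, Lemma A3 alone gives this bound. So (6) holds for the next stage.

For $c=a_0$ the removed set is $\{a_0\}$, and

$$
\frac{q_0(G,-W,a_0)}{\phi_{a_0}(-W)}=\frac{\Sigma_0(U_0,-W)}{\Sigma_0(G,-W)}.
$$

By Lemmas A3, A5 and A8, the number $\hat q/\phi_{a_0}(-W)$ is within a factor $e^{5\varepsilon_0}$ of $h_{a_0}(G)$. Any prescribed root can be added last. Under (3), we can therefore estimate $h_a$ to this accuracy for any root $a$ of the DAG.

Now allow arbitrary weights. Let $U$ be closed, let $m$ be its largest weight, and choose a root $a$ of $U$ that reaches a node $b$ of weight $m$. The density of $X_a$ is bounded by $h_a(U)$, so Lemma A1 gives

$$
\frac1{2h_a(U)}\le\mathbb EX_a\le\mathbb EX_b\le\frac dm.
$$

Replace each weight $v_c$ in $U$ by $\max\{v_c,\varepsilon_0m/(2nd)\}$. By (M1), the times become stochastically smaller, so the density at zero of every root weakly increases. By Lemma A1(3), these increases sum to the added weight, which is at most $\varepsilon_0m/(2d)\le\varepsilon_0h_a(U)$. Thus $h_a(U)$ changes by a factor of at most $1+\varepsilon_0$.

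The new weights satisfy (3). Applying the stages to the DAG on $U$, with $n$ and $d$ as upper bounds, estimates the original $h_a(U)$ within a factor $e^{6\varepsilon_0}$.

Start from $U=\mathcal N$, remove the chosen root, and repeat. The product of the factors $v_a/h_a(U)$ is $\lambda(D)$. We obtain an estimate $\hat\lambda$ within a factor $e^{6n\varepsilon_0}\le1+\varepsilon/3$ of it. Return $\lambda^\pm=(1+\varepsilon/3)^{\pm1}\hat\lambda$.

It remains to bound the running time. There are at most $n^3$ calls of depth zero. Each call has $|\Omega|\le(W/\delta)^d=e^{O(dL)}$, makes at most $nd|\Omega|$ recursive calls, and solves one rational linear system of size $|\Omega|$. With exact arithmetic, bit lengths grow by a factor $e^{O(dL)}$ per level. The total cost is therefore $e^{O(dLk)}$ times a polynomial in the input length. By (4), $dLk=O(d^{11}L^9)$. □

**Proof of Corollary 1.** With equal weights, the number of linear extensions is $n!\,\lambda(D)$, and it is unchanged by reversing the order. In an incidence poset, place each edge below its two endpoints. Every ancestor set then has size at most three. □

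**Proof of Proposition 2.** Use the transfer map of Stanley (1986), in which $y_a$ is $x_a$ minus the largest value at a parent of $a$, and $y_a=x_a$ for a root. This is a volume-preserving bijection from the nonnegative ordered vectors to the orthant.

The value $x_b$ is the largest sum of $y$ along a path from a root to $b$. Keeping a parent of largest value at each node gives one forest that attains all these maxima. Hence $v\cdot x=\max_{w\in\mathcal H}w\cdot y$, and

$$
\lambda(D)=\Big(\prod_av_a\Big)\int_{y\ge0}\exp\Big(-\max_{w\in\mathcal H}w\cdot y\Big)\,dy.
$$

Replacing the maximum by any one $w$ gives $\lambda(D)\le\lambda^*$. Taking the vector of $\bar D$ gives $\lambda^*\le\lambda(\bar D)$. The bound $\tilde\lambda(D)\le\lambda(D)$ is part of (1).

Let $w^*$ attain $\lambda^*$, and let $Q$ be the set of the $p$ nodes that reach a node with several parents. The coordinates outside $Q$ are constant on $\mathcal H$, so $\lambda(D)=\lambda^*$ if $p=0$. Otherwise, first-order optimality gives $\sum_{a\in Q}w_a/w_a^*\le p$ for every $w\in\mathcal H$. Therefore $\sum_{a\in Q}w_ay_a\le p\max_{a\in Q}w_a^*y_a$, and

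$$
\lambda(D)\ge\lambda^*\int_{\mathbb R_+^p}e^{-p\max_iu_i}\,du=\frac{p!}{p^p}\,\lambda^*\ge e^{-p}\lambda^*.
$$

A longest-path computation maximizes any linear function over $\mathcal H$. The ellipsoid method (Grötschel, Lovász and Schrijver 1988) then maximizes the concave function $\sum_a\log w_a$ to the required precision in polynomial time. Its gradient is bounded because $w\ge v$ on $\mathcal H$. □

**Proof of Corollary 2.** If another member of $S$ is an ancestor of $a$, return $f^-=f^+=0$. Otherwise, all new edges of $D\uplus C(a,S)$ leave $a$, so the ancestors of any node $b$ in the merged DAG lie in $\Theta(a)\cup\Theta(b)$. There are at most $2d$ of them. Apply Proposition 1 with accuracy $\varepsilon/3$ to the numerator and the denominator of (2). The resulting bounds have ratio at most $(1+\varepsilon/3)^2\le1+\varepsilon$. □
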